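# OPTIMIZATION OF TREATMENT ASSIGNMENT WITH CONVERGENCE GUARANTEES FOR THE SIGMOID SURROGATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Area Under the Uplift Curve (AUUC) can be written in terms of two ranking risks, one per arm of a randomized trial. The sigmoid surrogate of these risks depends on the responses only through the treatment effect, but it is not convex. We ask whether gradient descent on the scores can be trapped in a wrong ranking. It cannot: a certain convex loss never increases along its iterates, and the AUUC regret is $O(1/\log t)$ for every population and every bounded initial score. The slowness is real. For every $\varepsilon>0$, one fixed population and a two-valued initial score give regret at least $c(\log t)^{-1-\varepsilon}$ at all times. An arbitrarily small quadratic penalty on the scores makes convergence geometric and makes every stationary point exactly AUUC-optimal.

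## 1 INTRODUCTION

A clinic or an advertiser with a limited budget has to decide whom to treat first. The usual procedure is to run a randomized trial, learn a score from it, and treat the next cohort in decreasing order of score. The ideal score is the Individual Treatment Effect (ITE), $\tau(x)=p_T(x)-p_C(x)$, where $p_T$ and $p_C$ are the response probabilities under treatment and control. Other scores are compared with it through the AUUC.

The AUUC-max method (Anonymous; see also Betlei et al. (2021)) aims at this metric directly. It reverts the control labels, expresses AUUC through one bipartite ranking risk per arm, and minimizes a smooth surrogate by gradient methods. Three surrogates are proposed: logistic, polynomial and sigmoid. Only the first two are used in the experiments. Yet the sigmoid is the only one of the three for which the baseline response cancels between the arms (Section 3.1).

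The obstacle is optimization. The sigmoid gives almost no gradient to a pair that is misordered by a wide margin, so any strict ranking becomes nearly stationary when its scores are inflated. A generalization bound says nothing about which ranking the optimizer will find. *Does descent on the sigmoid AUUC-max objective recover from a wrong initial ranking, and how long does it take?*

We answer this for descent on the scores themselves, with no assumption on the covariates or on the ITE. Our contributions are the following.

1. We exhibit a convex loss that descent on this non-convex objective never increases, and deduce global convergence at rate $1/\log t$ (Section 3).
2. We show that a penalty on the scores gives geometric convergence and bounds the AUUC regret by the norm of the gradient. For segment models, this yields a generalization bound for all empirical stationary points (Section 4).
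3. We prove that the power of $\log t$ in the unpenalized rate cannot be improved, and that descent on the weights of a linear model can fail outright (Section 5).

## 2 RELATED WORKS

We first recall the metric, then discuss ranking surrogates and convergence results for similar objectives.

### 2.1 EVALUATION METRIC

Let $X,X'$ be independent copies of the covariates. For a function $h$, write $\Delta h=h(X)-h(X')$. Let $\lambda_T,\lambda_C$ be the variances of the binary outcome in the two arms, and suppose $\Lambda=\lambda_T+\lambda_C>0$. After reverting the control labels, the weight of the pairs in which $x$ should be scored above $x'$ is

$$W(x,x')=p_T(x)(1-p_T(x'))+(1-p_C(x))\,p_C(x').$$

The population form of the decomposition in (Anonymous, Proposition 1), with ties broken at random, is

$$AUUC(f)=1-\frac{2}{\Lambda}\,\mathbb E\big[W(X,X')\,\ell_0(\Delta f)\big],\qquad \ell_0(z)=\frac{1-\operatorname{sgn}z}{2}. \tag{1}$$

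It is maximized by $f=\tau$ (Yamane et al. (2018)). We measure regret without the normalization:

$$\operatorname{Reg}(f)=\Lambda\,\big(AUUC(\tau)-AUUC(f)\big).$$

### 2.2 RANKING SURROGATES

**Convex surrogates** were applied to the two-arm decomposition by Kuusisto et al. (2014). For a single Area Under the ROC Curve (AUC), several of them are consistent (Gao & Zhou (2015)). For general pair weights they need not be (Duchi et al. (2010)). Other ranking objectives for treatment effects appear in Devriendt et al. (2020) and Arno et al. (2026).

The **sigmoid surrogate** of AUC is discussed by Yan et al. (2003) and optimized by gradient descent in Herschtal & Raskutti (2004). Charoenphakdee et al. (2019) prove its AUC-consistency and exploit the symmetry that we use in Proposition 1. Consistency concerns scores whose surrogate risk approaches the infimum, and leaves open whether descent finds such scores. Taking $p_C=0$ in our results answers this for the ordinary AUC as well.

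### 2.3 NON-CONVEX OBJECTIVES AND CONVERGENCE BOUNDS

**Softmax policy gradient** is the closest analogue we know. It converges globally in finite decision problems (Agarwal et al. (2021)). Its rate is $O(1/t)$ with a problem-dependent constant, and becomes geometric under entropy regularization (Mei et al. (2020)). The time needed can be exponential in the number of states (Li et al. (2023)). In our problem a single score takes part in comparisons with the whole population, so improving one comparison can worsen another. This coupling requires a different argument.

For **halfspaces with Massart noise**, Diakonikolas et al. (2020) show that approximate stationary points of a sigmoid loss are nearly optimal, under regularity assumptions on the covariates. Our Theorem 3 has a similar form. It concerns unrestricted scores and arbitrary covariates.

## 3 ANALYSIS AND CONVERGENCE BOUNDS

We first express the objective in terms of the ITE (Section 3.1) and describe what one descent step does to a pair (Section 3.2). Triples of individuals then reveal a decreasing convex loss (Section 3.3), from which the rate follows (Section 3.4).

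All scores are bounded and measurable. We write $\operatorname{osc}f=\sup f-\inf f$ and $z_\pm=\max(\pm z,0)$. Let $\sigma(z)=1/(1+e^{-z})$ and $K=\sigma'$. The function $K$ is even and decreases in $|z|$. It satisfies

$$K\le\tfrac14,\quad |K'|\le\tfrac1{10},\quad K(1)\ge\tfrac16,\quad K(2)\ge\tfrac1{10},\quad \tfrac14e^{-|z|}\le K(z)\le e^{-|z|}.$$

Since $|\tau|\le1$, we have $|\Delta\tau|\le2$ and $\mathbb E|\Delta\tau|\le1$.

### 3.1 CONNECTION BETWEEN AUUC AND THE SIGMOID LOSS

The surrogate replaces $\ell_0(z)$ by $\sigma(-z)$ in (Eq. 1). Its steepness is absorbed into the scale of $f$. Define the margin $Z_f=\Delta f\cdot\operatorname{sgn}\Delta\tau$.

**Proposition 1** *We have $\operatorname{Reg}(f)=\mathbb E[|\Delta\tau|\,\ell_0(Z_f)]$. Up to a constant independent of $f$, the surrogate risk $\mathbb E[W\sigma(-\Delta f)]$ equals*

$$L(f)=\tfrac12\,\mathbb E\big[|\Delta\tau|\,\sigma(-Z_f)\big].$$

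*Moreover $\operatorname{Reg}\le4L$, and the negative gradient of $L$ in $L^2(P_X)$ is*

$$v_f(x)=\mathbb E\big[(\tau(x)-\tau(X))\,K(f(x)-f(X))\big],\qquad |v_f|\le\tfrac12 .$$

*Proof.* Expansion gives $W(x,x')-W(x',x)=\tau(x)-\tau(x')$ and $\mathbb EW=\Lambda$. If $\ell-\frac12$ is odd, exchanging $X$ and $X'$ therefore gives

$$\mathbb E[W\ell(\Delta f)]=\tfrac\Lambda2-\tfrac14\mathbb E|\Delta\tau|+\tfrac12\mathbb E[|\Delta\tau|\,\ell(Z_f)].$$

Apply this to $\ell_0$ and to $\sigma(-\cdot)$. The remaining claims follow from $\ell_0(z)\le2\sigma(-z)$ and from differentiation. ∎

For a loss whose even part is not constant, that part is weighted by $W(x,x')+W(x',x)$, which depends on the baseline response. This happens for the logistic and polynomial surrogates.

### 3.2 LEARNING OBJECTIVE

We minimize $L_\gamma(f)=L(f)+\frac\gamma2\mathbb Ef(X)^2$ by the iteration

$$f_{t+1}=(1-\eta\gamma)f_t+\eta\,v_{f_t},\qquad 0<\eta\le1,\quad 0\le\gamma\le\tfrac12 . \tag{2}$$

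This is functional gradient descent in the sense of Mason et al. (1999), with an exact base learner. For a model with one score per segment, it is ordinary gradient descent with each partial derivative divided by the mass of its segment. Let $\rho_f(x)=\mathbb EK(f(x)-f(X))>0$.

**Lemma 1** *Suppose $\tau(x)>\tau(x')$, and let $d_t=f_t(x)-f_t(x')$. If $d_t\ge0$, then $d_{t+1}>0$. If $d_{t+1}\le0$, then*

$$-d_t\ \ge\ \tfrac56\,\eta\,(\tau(x)-\tau(x'))\max\{\rho_{f_t}(x),\rho_{f_t}(x')\}.$$

*In particular, $AUUC(f_t)$ is nondecreasing in $t$.*

*Proof.* The difference $v_f(x)-v_f(x')$ equals

$$(\tau(x)-\tau(x'))\rho_f(x)+\mathbb E\big[(\tau(x')-\tau(X))\{K(f(x)-f(X))-K(f(x')-f(X))\}\big].$$

The last term is at most $|f(x)-f(x')|/5$ in absolute value. There is a symmetric decomposition with $\rho_f(x')$. Hence

$$d_{t+1}\ge(1-\eta\gamma)d_t-\tfrac\eta5|d_t|+\eta(\tau(x)-\tau(x'))\max\{\rho_{f_t}(x),\rho_{f_t}(x')\}.$$

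Both claims follow because $\frac12\le1-\eta\gamma\le1$. ∎

A constant initial score is thus sorted in one step. The difficulty lies with random or warm starts. Lemma 1 does not ensure that a misordered pair is ever corrected, because the other individuals may drive its members apart faster than they attract each other.

### 3.3 A CONVEX LOSS THAT NEVER INCREASES

Consider the pairwise perceptron loss

$$H(f)=\mathbb E\big[(\Delta\tau\,\Delta f)_-\big]\le\operatorname{osc}f .$$

It is convex, and it charges each misordered pair in proportion to its distance. We control it by summing over triples, a device also used for ranking by Ailon & Mohri (2008).

Take three individuals with a strict order $\prec$. Call $\{i,j\}$ *inverted* if $i\prec j$ and $\tau_i>\tau_j$. Write $\tau_{ij}=\tau_i-\tau_j$. For symmetric numbers $K_{ij}\ge0$, set

$$S=\sum_{(i,j,k)\text{ distinct}}\mathbb 1\{\{i,j\}\text{ inverted}\}\ \tau_{ij}\,\tau_{ik}\,K_{ik}.$$

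**Lemma 2** *Label the individuals so that $1\prec2\prec3$. Up to reversing the order and negating $\tau$, one of the following cases holds.*

| Case | Inverted pairs | Value of $S$ |
|---|---|---|
| (A) $\tau_1\le\tau_2\le\tau_3$ | none | $0$ |
| (B) $\tau_2<\tau_1\le\tau_3$ | $12$ | $\tau_{12}(\tau_{32}K_{23}-\tau_{31}K_{13})$ |
| (C) $\tau_3<\tau_1\le\tau_2$ | $13,\ 23$ | $\tau_{12}^2K_{12}+\tau_{13}\tau_{23}(K_{13}+K_{23})$ |
| (D) $\tau_3<\tau_2<\tau_1$ | all | $\tau_{12}^2K_{12}+\tau_{23}^2K_{23}+\tau_{13}^2K_{13}$ |

*Proof.* Transitivity excludes the inversion sets $\{13\}$ and $\{12,23\}$. The sets $\{23\}$ and $\{12,13\}$ are the mirror images of (B) and (C). The formulas follow by expansion. When both pairs containing $j$ are inverted, the coefficient of $K_{ik}$ is $\tau_{ij}\tau_{ik}+\tau_{kj}\tau_{ki}=\tau_{ik}^2$. ∎

We apply the lemma to three independent individuals, with $K_{ij}=K(f(X_i)-f(X_j))$. They are ordered by some score, not necessarily $f$, and ties are broken by independent uniform tags. Let $I$ be the event that the pair $X,X'$ is inverted. Exchangeability gives

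$$\mathbb E[\mathbb 1_I\,\Delta\tau\,\Delta v_f]=2\,\mathbb E[\mathbb 1_I\,\Delta\tau\,v_f(X)]=\tfrac13\,\mathbb ES. \tag{3}$$

**Theorem 1** *For every population and every $f_0$, the iterates of (Eq. 2) satisfy*

$$H(f_{t+1})\le(1-\eta\gamma)\,H(f_t).$$

*Proof.* Put $f=f_t$. Order the individuals by the *new* score $f_{t+1}$, and compute $K_{ij}$ from the *old* score $f$. By Lemma 1, every inverted pair is strictly misordered by $f$. Define

$$c_{ij}=\big(\tau_{ij}(f(X_i)-f(X_j))\big)_-\ \mathbb 1\{\{i,j\}\text{ not inverted}\},$$

and let $\bar c$ be its mean for an independent pair. This is the part of $H(f)$ carried by the pairs that the step repairs. By (Eq. 2) and (Eq. 3),

$$H(f_{t+1})=-\mathbb E[\mathbb 1_I\Delta\tau\,\Delta f_{t+1}]=(1-\eta\gamma)(H(f)-\bar c)-\tfrac\eta3\,\mathbb ES. \tag{4}$$

In cases (A), (C) and (D), we have $S\ge0$. In case (B), we have $f(X_1)<f(X_2)$ and $0\le\tau_{31}\le\tau_{32}$, so

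$$S\ge\tau_{12}\tau_{32}(K_{23}-K_{13}).$$

If $f(X_3)\ge f(X_2)$, this is nonnegative because $K$ decreases with distance. Otherwise

$$K_{13}-K_{23}\le K(0)-K_{23}\le\frac{f(X_2)-f(X_3)}{10},$$

and hence $S\ge-c_{23}/5$. The mirror cases follow by negating the scores as well.

Thus $S\ge-(c_{12}+c_{13}+c_{23})/5$ always, which gives $\mathbb ES/3\ge-\bar c/5$. Since $1-\eta\gamma\ge\eta/5$, the claim follows from (Eq. 4). ∎

Some misordered pairs may drift apart, but their total weighted distance cannot grow.

### 3.4 COMPUTATION OF THE RATE

**Theorem 2** *Let $\gamma=0$. For every population, every $f_0$ and every $t$ with $\eta t>1$,*

$$\operatorname{Reg}(f_t)\ \le\ \underbrace{\frac{16\,H(f_0)}{\log(\eta t)}}_{\text{distant pairs}}+\underbrace{3\,(\eta t)^{-1/8}}_{\text{other pairs}} .$$

*Proof.* The second derivative of $L$ in a direction $h$ is at most $\frac1{10}\mathbb E(\Delta h)^2\le\frac15\|h\|_2^2$. Therefore

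$$L(f_{s+1})\le L(f_s)-\tfrac\eta2\|v_{f_s}\|_2^2 .$$

As $0\le L\le\frac12$, some $s<t$ has $\|v_{f_s}\|_2\le(\eta t)^{-1/2}$. Symmetrization gives $\mathbb E[(\Delta\tau)^2K(\Delta f_s)]=2\,\mathbb E[\tau v_{f_s}]\le2(\eta t)^{-1/2}$. By Cauchy–Schwarz and $K\le\frac14$,

$$\mathbb E[|\Delta\tau|K(\Delta f_s)]\le2^{-1/2}(\eta t)^{-1/4}.$$

Now $\sigma(-z)=(1+e^{-z})K(z)$. Separating $z\ge-r$ from $z<-r$, we get $\sigma(-z)\le2e^rK(z)+z_-/r$ for every $r>0$. Proposition 1 then gives

$$\operatorname{Reg}(f_t)\le4L(f_t)\le4L(f_s)\le3e^r(\eta t)^{-1/4}+\frac{2H(f_s)}{r}.$$

Bound $H(f_s)$ by $H(f_0)$ using Theorem 1, and take $r=\frac18\log(\eta t)$. ∎

## 4 PROPOSED APPROACH

Theorem 1 suggests taking $\gamma>0$, that is, penalizing the scores. The objective remains non-convex when $\gamma$ is small. We show that the penalty removes the slow convergence and costs no AUUC.

### 4.1 AUUC MAXIMIZATION WITH PENALIZED SCORES

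**Theorem 3** *Let $0<\gamma\le\frac12$. The following hold for every population.*

*(a) With $b=\max(\operatorname{osc}f_0,1/\gamma)$, the iterates satisfy*

$$\operatorname{Reg}(f_{t+1})\le4b\,\eta^{-1/2}(1-\eta\gamma)^{t/2}.$$

*(b) Every score $f$, however it was obtained, satisfies*

$$\operatorname{Reg}(f)\le\frac{160}{\gamma}\,\|\nabla L_\gamma(f)\|_\infty .$$

*In particular, every stationary point of $L_\gamma$ maximizes AUUC.*

*Proof.* Cover the range of a score $f$ by at most $\operatorname{osc}f+1$ disjoint bins of unit length. Let $q_f(x)$ be the probability that $f(X)$ falls in the same bin as $f(x)$. Each bin of positive probability contributes one to $\mathbb E[1/q_f(X)]$. By Cauchy–Schwarz, every event $A$ therefore satisfies

$$\big(\mathbb E[\mathbb 1_A|\Delta\tau|]\big)^2\le(\operatorname{osc}f+1)\ \mathbb E[\mathbb 1_A(\Delta\tau)^2q_f(X)]. \tag{5}$$

(a) Let $A=\{\Delta\tau\ne0,\ \Delta\tau\,\Delta f_{t+1}\le0\}$. Since $\rho_f\ge q_f/6$, Lemma 1 gives

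$$H(f_t)\ge\tfrac{5\eta}{36}\,\mathbb E[\mathbb 1_A(\Delta\tau)^2q_{f_t}(X)].$$

From $\operatorname{osc}f_{t+1}\le(1-\eta\gamma)\operatorname{osc}f_t+\eta$ we get $\operatorname{osc}f_t\le b$. Also $b+1\le3b/2$. Thus (Eq. 5) yields $\operatorname{Reg}(f_{t+1})^2\le11\,b\,H(f_t)/\eta$. Finally, $H(f_t)\le(1-\eta\gamma)^tb$ by Theorem 1.

(b) Write $G=v_f-\gamma f=-\nabla L_\gamma(f)$, $\xi=\|G\|_\infty$ and $R=\operatorname{Reg}(f)$. Since $R\le1$, we may assume $\xi\le\gamma/4$. Then $|f|\le\frac1{2\gamma}+\frac14$, so $\operatorname{osc}f+1\le2/\gamma$.

Order the individuals by $f$ itself, so that $R=\mathbb E[\mathbb 1_I|\Delta\tau|]$. In Lemma 2 we now have $K_{12},K_{23}\ge K_{13}$. Every case then gives

$$S\ge K_{13}\sum_{\{i,j\}\text{ inverted}}\tau_{ij}^2,$$

where case (C) uses $\tau_{12}^2+2\tau_{13}\tau_{23}=\tau_{13}^2+\tau_{23}^2$.

Let $X''$ be a third independent individual, and let $\omega$ be the diameter of $\{f(X),f(X'),f(X'')\}$. The last inequality shows that $\mathbb ES/3\ge D$, where $D=\mathbb E[\mathbb 1_I(\Delta\tau)^2K(\omega)]$. By (Eq. 3),

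$$D+\gamma H(f)\le\mathbb E[\mathbb 1_I\,\Delta\tau\,\Delta G]\le2\xi R. \tag{6}$$

Inverted pairs with $|\Delta f|>1$ contribute at most $H(f)$ to $R$, and $H(f)\le R/2$ by (Eq. 6). So the event $A=I\cap\{|\Delta f|\le1\}$ contributes at least $R/2$.

On $A$, we have $\omega\le2$ whenever $f(X'')$ shares a bin with $f(X)$. Hence $D\ge\frac1{10}\mathbb E[\mathbb 1_A(\Delta\tau)^2q_f(X)]$. Combining (Eq. 5) and (Eq. 6),

$$\frac{R^2}{4}\le\frac2\gamma\cdot10D\le\frac{40\,\xi R}{\gamma}.\qquad∎$$

### 4.2 GENERALIZATION OF STATIONARY POINTS

A regret bound in terms of the gradient transfers to samples through uniform convergence of gradients, as in Foster et al. (2018). We carry this out for $N$ segments with masses $m_i\ge m>0$ and at least $n$ independent observations in each arm.

Let $\hat P_g(i,y)$ be the frequency of segment $i$ and label $y$ in arm $g$, with control labels reverted. Put

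$$\hat W_{ij}=\sum_g\hat P_g(i,1)\hat P_g(j,0),\qquad \hat m_i=\tfrac12\sum_{g,y}\hat P_g(i,y).$$

Up to normalization, the empirical sigmoid AUUC-max objective with our penalty is

$$\hat L_\gamma(f)=\sum_{i,j}\hat W_{ij}\,\sigma(f(j)-f(i))+\frac\gamma2\sum_i\hat m_if(i)^2 .$$

**Corollary 1** *Let $0<\gamma\le\frac12$ and $0<\delta<1$. With probability at least $1-\delta$, every stationary point $f$ of $\hat L_\gamma$ satisfies*

$$\operatorname{Reg}(f)\le\frac{640}{\gamma}\sqrt{\frac{3\log(8N/\delta)}{n\,m}} .$$

*Proof.* Call the square root $\epsilon$. We may assume $\epsilon<\frac12$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\hat P_g(i,y)$ is within $\epsilon m_i$ of its mean. On this event,

$$|\hat W_{ij}-m_im_jW(i,j)|\le6\epsilon m_im_j,\qquad |\hat m_i-m_i|\le2\epsilon m_i<m_i.$$

Stationarity reads

$$\gamma\hat m_if(i)=\sum_j(\hat W_{ij}-\hat W_{ji})K(f(i)-f(j)).$$

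The right side is at most $\hat m_i/2$ in absolute value, so $\gamma|f(i)|\le\frac12$. Passing to population values changes the left side by at most $\epsilon m_i$ and the right side by at most $3\epsilon m_i$. Hence $\|v_f-\gamma f\|_\infty\le4\epsilon$, and Theorem 3(b) applies. ∎

## 5 TIGHTNESS OF THE RESULTS

We assess the bounds on explicit populations, by proof rather than by simulation. For a given horizon $t$, slow convergence is easy to arrange by starting a pair at distance $\log t$. The next theorem shows that descent creates such distances by itself, indefinitely, from one bounded start.

**Theorem 4** *Let $\gamma=0$, $0<\eta\le1$ and $\varepsilon>0$. There are a population, an initial score taking two values, and $c>0$ such that*

$$\operatorname{Reg}(f_t)\ge c\,(\log t)^{-1-\varepsilon}\qquad\text{for all }t\ge2 .$$

### 5.1 THE POPULATION

Choose $a\ge4$ with $a/(a-2)<1+\varepsilon$. Then choose $\theta\in(0,1]$ so small that $\kappa=\theta/(a-2)$ satisfies

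$$(1-\kappa)^{-a}\le(1+\theta)^{1+\varepsilon}. \tag{7}$$

Set $\zeta=\kappa-\theta/(a-1)>0$, $\nu=\zeta/48$ and $M_l=\nu l^{-a}$. The segments are $0,1,2,\dots$, with $p_C=\frac12$ throughout.

| Segment | Mass | ITE | Initial score |
|---|---|---|---|
| $0$ | $m_0=1-\nu$ | $1/2$ | $0$ |
| $l\ge1$ | $m_l=M_l-M_{l+1}$ | $-1/(2l)$ | $B$ |

The constant $B$ will be chosen large. Below, $C$ denotes constants depending on $a,\theta,\eta$, but not on $B$.

Segment $0$ should be ranked first and starts last. The other segments are correctly ordered among themselves after one step, so they repel one another. The lower ones fall past segment $0$ in turn, but before doing so they push the remaining ones further up.

### 5.2 TIGHTNESS OF THE LOGARITHMIC RATE

*Proof of Theorem 4.* In one step, segment $j$ moves the score of segment $l$ in the direction of $\tau(l)-\tau(j)$, by at most $m_je^{-|f_t(l)-f_t(j)|}$. The mass-weighted effects of two segments on each other cancel. Thus the mean score stays equal to $\nu B$, and $f_t(0)\ge0$.

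By Lemma 1, the gaps $g_t(l)=f_t(l+1)-f_t(l)$ are nonnegative for $l\ge1$. By the same lemma, if $f_t(k)>f_t(0)$, this also held at all earlier times. Let $\mathcal P(n,u)$ be the statement that $f_t(n)>f_t(0)$ for all $t\le e^u$.

**Step 1: segment 0 rises slowly.** We claim that if $k\ge1$ and $f_t(k)\ge0$, then

$$f_t(1)\ge-k\log(1+2t),\qquad f_t(0)\le2\nu\big(B+k\log(1+2t)\big). \tag{8}$$

For $l\ge1$, let $z_t(l)=\min(f_t(l),0)$ and $h_t=z_t(l+1)-z_t(l)$.

The value $z_t(l+1)$ can rise only when it is negative. The segments pushing it up are then $1,\dots,l$, all at distance at least $h_t$. The segments pushing $l$ down are $0$ and those with index above $l$, all at distance at least $h_t$ from $l$. These two groups have total mass one, so $h_{t+1}\le h_t+e^{-h_t}$.

It follows that $e^{h_{t+1}}\le e^{h_t}+2$, and so $h_t\le\log(1+2t)$. Summing over $l<k$ gives the first bound. Conservation of the mean gives the second.

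**Step 2: at some time all gaps are wide.** Suppose $\mathcal P(n,u)$ holds with $u\ge\max(2,n,B/2)$. We claim that some $s\le e^u$ satisfies

$$g_s(l)\ge u-C\log(ul)\qquad\text{for all }l\ge1 . \tag{9}$$

Every segment outside $\{1,\dots,l\}$ pushes this set down. So at step $t$, the sum $\sum_{j=1}^lm_jf_t(j)$ decreases by at least

$$\eta\,m_lm_{l+1}\,(\tau(l+1)-\tau(l))\,K(g_t(l))\ \ge\ C^{-1}l^{-2a-4}K(g_t(l)).$$

By (Eq. 8), its total decrease up to time $T=\lfloor e^u\rfloor$ is at most $B+n\log(1+2T)\le3u^2$. Multiplying by $l^{-2}$ and summing,

$$\sum_{t<T}\sum_{l\ge1}l^{-2a-6}K(g_t(l))\le Cu^2 .$$

For some $s<T$, the inner sum is at most $Cu^2e^{-u}$. Now $K(z)\ge e^{-|z|}/4$ gives (Eq. 9).

**Step 3: a distant tail stays distant.** Let $k\ge1$, $u'\ge2$ and $s\le e^{u'}$. Define

$$\Psi=f_s(k)-1-\sum_{l\ge k}\frac{M_{l+1}}{M_k}\big[(u'-g_s(l))_++2\big]-2\nu(B+2ku').$$

We claim that $\Psi\ge u'$ implies $\mathcal P(k,u')$. It suffices to show by induction that $f_t(k)-f_t(0)\ge u'$ for $s\le t\le e^{u'}$. In this range $\log(1+2t)\le2u'$, so the case $t=s$ follows from (Eq. 8).

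Suppose the bound holds at times $s,\dots,t-1$. At each of these times, segment $0$ pulls down any segment $l\ge k$ by at most $e^{-u'}$. Consider the mean score of the tail,

$$\frac1{M_k}\sum_{l\ge k}m_lf_t(l)=f_t(k)+\sum_{l\ge k}\frac{M_{l+1}}{M_k}\,g_t(l). \tag{10}$$

Effects within the tail cancel, and segments $1,\dots,k-1$ push it up. This mean has therefore fallen by at most one since time $s$.

At each of these steps, a gap $g$ of index $l\ge k$ becomes at most $g+e^{-g}+e^{-u'}$. As $g+e^{-g}$ is nondecreasing for $g\ge0$, the quantity $\max(g,u')$ grows by at most $2e^{-u'}$ per step. Hence

$$g_t(l)-g_s(l)\le(u'-g_s(l))_++2 .$$

Finally, $f_t(k)\ge u'-1\ge0$, so (Eq. 8) bounds $f_t(0)$. Together with (Eq. 10), these facts give $f_t(k)-f_t(0)\ge\Psi\ge u'$.

**Step 4: iteration.** We use $\sum_{l\ge k}M_{l+1}/M_k\le k/(a-1)$. Define

$$n_0=\lceil4/\zeta\rceil,\qquad n_{r+1}=\lceil n_r/(1-\kappa)\rceil,\qquad u_r=\tfrac B2(1+\theta)^r .$$

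Then $n_r\le(n_0+1/\kappa)(1-\kappa)^{-r}$. Since $(1-\kappa)^{-1}\le1+\theta$, choosing $B\ge\max\{8,\,2(n_0+1/\kappa)\}$ ensures $n_r\le u_r$. We prove $\mathcal P(n_r,u_r)$ for all $r$.

For $r=0$, apply Step 3 with $k=1$, $s=0$ and $u'=B/2$. Here

$$\Psi\ge B-1-\frac{B/2+2}{3}-4\nu B\ge\frac B2 .$$

This gives $\mathcal P(1,u_0)$, and hence $\mathcal P(n_0,u_0)$.

For the induction, write $(n,u)=(n_r,u_r)$ and $(k,u')=(n_{r+1},u_{r+1})$. Take $s$ from Step 2. Since $f_s(n)>0$, $k-n\ge\kappa k$ and $k\le2u$, (Eq. 9) gives

$$f_s(k)\ge\kappa ku-Ck\log u .$$

It also gives $(u'-g_s(l))_+\le\theta u+C\log(ul)$. Comparison with an integral shows that $\sum_{l\ge k}(M_{l+1}/M_k)\log l\le Ck\log(2k)$. Lastly, $2\nu(B+2ku')\le12\nu ku$. Therefore

$$\Psi\ge ku\Big(\kappa-\frac\theta{a-1}-12\nu-\frac{C\log u}{u}\Big)=ku\Big(\frac{3\zeta}4-\frac{C\log u}{u}\Big).$$

Take $B$ large enough that $C\log u/u\le\zeta/4$ for all $u\ge B/2$. Then $\Psi\ge k\zeta u/2\ge2u\ge u'$, and Step 3 completes the induction.

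**Step 5: regret.** Suppose $u_{r-1}<\log t\le u_r$. All segments $l\ge n_r$ are scored above segment $0$, whose ITE exceeds theirs by at least $\frac12$. By (Eq. 7), there are $c_1,c_2>0$ such that

$$\operatorname{Reg}(f_t)\ge(1-\nu)\,\nu\,n_r^{-a}\ge c_1(1+\theta)^{-(1+\varepsilon)r}\ge c_2(\log t)^{-1-\varepsilon}.$$

For $2\le t\le e^{u_0}$, the regret is at least $(1-\nu)\nu$. ∎

### 5.3 COMPARISON WITH DESCENT ON LINEAR WEIGHTS

Global convergence depends on taking the gradient with respect to the scores. Expressiveness of the model is not enough.

**Proposition 2** *There is a population whose ITE is linear in two features, and an initial weight vector, for which gradient descent on $L$ in the weights has negative AUUC at every step, for every $0<\eta\le1$.*

*Proof.* Take three equally likely segments with features $(0,0)$, $(1,0)$, $(-2,1)$ and effects $0$, $\frac12$, $1$. The weights $(\frac12,2)$ reproduce the ITE. Start from $(w_1,w_2)=(10,0)$. One step increases the two weights by

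$$d_1=\tfrac\eta9\big[\tfrac12K(w_1)-2K(2w_1-w_2)-\tfrac32K(3w_1-w_2)\big],$$

$$d_2=\tfrac\eta9\big[K(2w_1-w_2)+\tfrac12K(3w_1-w_2)\big].$$

While $w_1\ge10$ and $w_2\le1$, the bounds on $K$ give $\frac\eta{90}e^{-w_1}\le d_1\le1$ and $d_2\le41e^{-w_1}d_1$. The total increase of $w_2$ is thus at most $41e\int_{10}^\infty e^{-z}dz<1$, so both conditions persist. The best segment stays last, and $\mathbb E[\Delta\tau\operatorname{sgn}\Delta f]=-\frac29$. By (Eq. 1), AUUC is this quantity divided by $2\Lambda$. ∎

## 6 CONCLUSION AND FUTURE WORKS

Descent on the scores for the sigmoid AUUC-max objective reaches the optimal AUUC from every bounded start, because it never increases the pairwise perceptron loss. Its rate is $1/\log t$, and no larger power of $\log t$ is possible in general. A small penalty on the scores makes the rate geometric and leaves no suboptimal stationary ranking.

The convergence rates concern exact gradients in the space of scores, and Proposition 2 shows that they do not extend to arbitrary parametrizations. It remains open which restricted model classes preserve Theorem 1, and whether the $\varepsilon$ in Theorem 4 can be removed.

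## REFERENCES

Alekh Agarwal, Sham Kakade, Jason Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

Nir Ailon and Mehryar Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under double-blind review.

Henri Arno, Dennis Frauen, Emil Javurek, Thomas Demeester, and Stefan Feuerriegel. Rank-Learner: Orthogonal ranking of treatment effects. arXiv:2602.03517, 2026.

Artem Betlei, Eustache Diemert, and Massih-Reza Amini. Uplift modeling with generalization guarantees. In *KDD*, pp. 55–65, 2021.

Nontawat Charoenphakdee, Jongyeong Lee, and Masashi Sugiyama. On symmetric losses for learning from corrupted labels. In *ICML*, 2019.

Floris Devriendt, Tias Guns, and Wouter Verbeke. Learning to rank for uplift modeling. arXiv:2002.05897, 2020.

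Ilias Diakonikolas, Vasilis Kontonis, Christos Tzamos, and Nikos Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.

John Duchi, Lester Mackey, and Michael Jordan. On the consistency of ranking algorithms. In *ICML*, 2010.

Dylan Foster, Ayush Sekhari, and Karthik Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

Wei Gao and Zhi-Hua Zhou. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015.

Alan Herschtal and Bhavani Raskutti. Optimising area under the ROC curve using gradient descent. In *ICML*, 2004.

Finn Kuusisto, Vitor Santos Costa, Houssam Nassif, Elizabeth Burnside, David Page, and Jude Shavlik. Support vector machines for differential prediction. In *ECML PKDD*, 2014.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

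Llew Mason, Jonathan Baxter, Peter Bartlett, and Marcus Frean. Boosting algorithms as gradient descent. In *NIPS*, 1999.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

Ikko Yamane, Florian Yger, Jamal Atif, and Masashi Sugiyama. Uplift modeling from separate labels. In *NeurIPS*, 2018.

Lian Yan, Robert Dodier, Michael Mozer, and Richard Wolniewicz. Optimizing classifier performance via an approximation to the Wilcoxon–Mann–Whitney statistic. In *ICML*, 2003.
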